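# Discovering Delay-Tolerant Linear Cyclic Causal Models by Majority Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Lacerda, Spirtes, Ramsey and Hoyer (2008) showed that equilibrium data determine a linear non-Gaussian structural equation model (SEM) up to the reversal of cycles. Stability then selects one model, provided that the cycles are disjoint and there are no self-loops. We remove both restrictions for variables that *tolerate delay*: the system stays stable when any one of the variable's outgoing edges, or all of them together, act slightly late. Such a variable accounts for more than half of the variance of its own error term, and for less than half of the variance of any other.

It follows that, in a stable linear SEM with independent errors of finite variance, the equation of a delay-tolerant variable is identified whenever its own error is non-Gaussian and its Markov blanket is observed. The other errors may be Gaussian and the other variables may be hidden. If the errors have fourth moments and the variable's own error has non-zero excess kurtosis, the equation is given by the top eigenvector of an explicit matrix, without ICA or search. For sub-Gaussian errors, this yields a polynomial-time estimator that needs $O(m)$ samples of $m$ observed variables and attains the optimal rate, when kurtosis, majority margin and collinearity are held fixed. Finally, we show that neither half of the delay assumption suffices alone.

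## 1 Linear SEMs with delays

### 1.1 The model, with an example

A linear SEM on variables $x_1,\dots,x_n$ is a system

$$\mathbf x=B\mathbf x+\mathbf e. \tag{1}$$

Throughout, the errors $e_k$ are jointly independent, with mean zero and variances $0<\sigma_k^2<\infty$. For $j\ne k$, the graph has an edge $x_j\to x_k$ when $b_{kj}\neq0$. Self-loops ($b_{kk}\ne0$) are allowed.

Following Fisher [9] and Lacerda et al [13], we read (1) as the equilibrium of

$$\mathbf x[t]=B\mathbf x[t-1]+\mathbf e, \tag{2}$$

where $\mathbf e$ varies between units but not over time. The SEM is *stable* if the spectral radius $\rho(B)$ is less than 1. In that case $W=I-B$ has an inverse $A$, and $\mathbf x=A\mathbf e$.

**Example 1.** Let

$$\begin{aligned}
x_1&=x_5+x_6+e_1, & x_2&=2x_1+e_2, & x_3&=-1.8x_1+e_3,\\
x_4&=x_2+x_3+e_4, & x_5&=2x_4+e_5, & x_6&=-1.8x_4+e_6.
\end{aligned}$$

There are four intersecting cycles. Their cycle-products (products of edge coefficients) are $4$, $-3.6$, $-3.6$ and $3.24$. The model is nevertheless stable, because $\det(I-\zeta B)=1-0.04\zeta^4$.

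### 1.2 Tolerating a delay

In (2), every edge takes exactly the same time to act. We ask that stability should survive a small departure from this.

Fix a variable $x_i$ and a set $S$ of other indices. Let $D_S$ be the matrix that keeps the entries $b_{ki}$ with $k\in S$ and is zero elsewhere. Delaying these edges by $\tau$ gives

$$\mathbf x[t]=(B-D_S)\,\mathbf x[t-1]+D_S\,\mathbf x[t-1-\tau]+\mathbf e, \tag{3}$$

which has the same equilibrium as (2). Take $\tau=1/(2r)$ for a positive integer $r$, and let time run over the multiples of $\tau$. Then (3) converges to its equilibrium from every initial history exactly when

$$f(\zeta)=\det\big(I-\zeta^{2r}(B-D_S)-\zeta^{2r+1}D_S\big) \tag{4}$$

has no zero with $|\zeta|\le1$.

**Definition.** In a stable SEM, $x_i$ *tolerates delay* if, for each of the following sets $S$, system (3) is stable for at least one delay of the form $1/(2r)$:

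- $S=\{k\}$, for each $k\ne i$ (one slow edge);
- $S=\{k:k\ne i\}$ (one slow variable).

A single delay suffices, and it may be as small as we like. Edges leaving different variables are never delayed together.

Every variable of Example 1 tolerates delay. With $r=1$, each of the polynomials (4) has the form $1-0.2\,\zeta^8(2\zeta^a-1.8\zeta^b)$ with $a,b\in\{0,1\}$, and the second term has modulus at most $0.76$ on the disc.

Section 5.5 shows that the assumption holds in all stable acyclic models, in all stable models with disjoint cycles and no self-loops, and in large random models up to the threshold of stability.

### 1.3 Self-loops and manipulations

Equilibrium data cannot reveal the scale of a row of $W$, so self-loops cannot be recovered [13]. By *the equation of $x_i$* we therefore mean the coefficients

$$\beta_{ij}=-W_{ij}/W_{ii}=b_{ij}/(1-b_{ii}),\qquad j\ne i.$$

Manipulating $x_i$ leaves the other equations intact, so it moves the equilibrium along column $i$ of $A$. The *total effect* of $x_i$ on $x_j$ is thus $\theta_{ji}=A_{ji}/A_{ii}$.

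Theorem 1 will show that both denominators are non-zero when $x_i$ tolerates delay. We place no further condition on self-loops. In particular, other variables may have self-loops with coefficient 1.

## 2 The problem and its history

### 2.1 The problem of choosing among equivalent SEMs

Say that a set $O$ of variables *covers* $x_i$ if it contains $x_i$ and its Markov blanket, that is, its parents, its children and their parents. The set of all variables covers every variable.

Our problem is the following. Given samples from the equilibrium distribution of a set that covers $x_i$, find the equation of $x_i$ and its total effects on the observed variables. We want a single answer, because equivalent SEMs disagree about manipulations.

Lacerda et al asked whether the stable model can be found without going through all candidates, how to handle a mixture of Gaussian and non-Gaussian errors, and how to allow hidden variables. For delay-tolerant models we answer the first two questions. We answer the third when the hidden variables lie outside the blanket.

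### 2.2 Earlier answers

For acyclic models the answer is unique [18]. Mixtures of Gaussian and non-Gaussian errors are treated for that case in [12].

For cyclic models, identification by stability has relied on disjoint cycles [13]. Drton et al [8] give an efficient algorithm without ICA for the same class of graphs. Dai et al [7] recover the local equivalence class from a Markov blanket. They select the stable member when the cycles are disjoint, and observe that plain stability does not allow a local choice when cycles intersect.

Rothenhäusler et al [16] allow intersecting cycles, but assume that every cycle-product has modulus below 1. The model is then found by a linear assignment. In Example 1 that rule selects the wrong model. Other work resolves the ambiguity by experiments [17], or settles for the graph of strongly connected components [14, 15].

Generic ICA is also expensive in high dimension. Auddy and Yuan [1] show that about $m$ samples suffice in principle in dimension $m$. However, estimators that are polynomials of degree $O(\log m)$ need $m^2$ samples, up to logarithmic factors. Our estimator avoids this cost by using structure that a general ICA model lacks.

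## 3 Lacerda et al's approach and Bristol's relative gains

### 3.1 The LiNG discovery algorithm

When all variables are observed and at most one error is Gaussian, Independent Components Analysis (ICA) recovers the rows of $W$ up to order and scale [6]. The LiNG discovery algorithm of [13] lists every way of matching these rows to variables that appear in them. Each matching gives a SEM with the observed distribution, and there can be $n!$ of them.

### 3.2 Shares

Since $e_k=\sum_jW_{kj}x_j$, we have $\operatorname{Var}(e_k)=\sum_jW_{kj}\operatorname{Cov}(x_j,e_k)$. Define the *share* of $x_j$ in $e_k$ as

$$\lambda_{kj}=\frac{W_{kj}\operatorname{Cov}(x_j,e_k)}{\operatorname{Var}(e_k)}=W_{kj}A_{jk}. \tag{5}$$

Shares may be negative. They sum to 1 over either index. They do not depend on the scale of the rows of $W$, so they can be computed before any matching is chosen.

In control engineering, (5) is Bristol's *relative gain array* [4], which is used to pair actuators with outputs. Its connection with the change in a determinant when one entry is perturbed is known [11]. It is also classical that small changes of lag can destabilize a difference equation [10]. Our contribution is to combine these facts into an identification theorem and an estimator.

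We say that the *majority condition* holds at $x_i$ if

$$\lambda_{ii}>\tfrac12\qquad\text{and}\qquad\lambda_{ki}\le\tfrac12\ \text{ for all }k\ne i. \tag{M}$$

On a single cycle with cycle-product $\pi$ and no self-loops, $\lambda_{ii}=1/(1-\pi)$. There (M) says $|\pi|<1$, which is the criterion of [13].

## 4 Discovering delay-tolerant SEMs

### 4.1 With ICA

Given the output of ICA, compute the shares, and assign each error term to the variable whose share in it exceeds one half. If all variables tolerate delay, Theorem 1 shows that this is the true matching. No entries need to be tested for zero.

### 4.2 Without ICA

Let $O$ cover $x_i$, and put $m=|O|$ and $\Sigma=\operatorname{Cov}(\mathbf x_O)$. Writing $1_i$ for the $i$-th coordinate vector, define

$$z=\Sigma^{-1/2}\mathbf x_O,\qquad u=\Sigma^{1/2}1_i,\qquad v=\Sigma^{-1/2}1_i.$$

For a symmetric matrix $X$, the fourth-order cumulant matrix of Cardoso and Souloumiac [5] is

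$$\mathcal K(X)=E\big[(z^\top Xz)\,zz^\top\big]-\operatorname{tr}(X)I-2X.$$

Compute

$$M=\mathcal K\Big(\frac{uv^\top+vu^\top}{2}\Big),\qquad H=\mathcal K(M),\qquad G=2MHM-H^2. \tag{6}$$

If $x_i$ tolerates delay and $e_i$ has non-zero excess kurtosis, then $G$ has exactly one positive eigenvalue (Theorem 3). Let $q$ be its eigenvector. Then $\Sigma^{-1/2}q$ is proportional to row $i$ of $W$, and $\Sigma^{1/2}q$ is proportional to column $i$ of $A$, both restricted to $O$.

### 4.3 With finite samples

Substituting sample moments into (6) gives a consistent estimator. The following version also works when the sample size is only a multiple of $m$.

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_*$ for the sum of the absolute eigenvalues of $X$. Let $[\xi]_h$ denote $\xi$ clipped to $[-h,h]$. Split the data into three blocks of $N$ samples, choose a failure probability $\delta$, and put

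$$\varepsilon=\sqrt{(m+\log(1/\delta))/N}.$$

1. Let $\hat\Sigma$ be the second-moment matrix of the first block. Define $\hat z,\hat u,\hat v$ by using it in place of $\Sigma$.
2. For either remaining block, let $\hat{\mathcal K}(X)$ be the block average of $[\hat z^\top X\hat z]_{\|X\|_*/\varepsilon}\,\hat z\hat z^\top$, minus $\big(\operatorname{tr}(X)I+2X\big)$.
3. On the second block, compute $\hat{\mathcal K}\big((\hat u\hat v^\top+\hat v\hat u^\top)/2\big)$. Move each eigenvalue toward zero by $C_0|\hat u||\hat v|\varepsilon$, stopping at zero. Call the result $\hat M$.
4. On the third block, compute $\hat H=\hat{\mathcal K}(\hat M)$.
5. Let $\hat q$ be a top unit eigenvector of $\hat G=2\hat M\hat H\hat M-\hat H^2$. With $\hat w=\hat\Sigma^{-1/2}\hat q$ and $\hat a=\hat\Sigma^{1/2}\hat q$, output $\hat\beta_{ij}=-\hat w_j/\hat w_i$ and $\hat\theta_{ji}=\hat a_j/\hat a_i$.

The constant $C_0$ comes from Theorem 4. The cost is $O(Nm^2)$ arithmetic operations and three eigendecompositions.

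### 4.4 A worked example

Example 1 has five candidate matchings: the true one and one for each cycle. The shares of $x_1$ in $e_1,e_2,e_3$ are $25/24$, $-10/24$ and $9/24$, and its other shares are zero. The majority rule therefore gives $e_1$ to $x_1$.

If every error has excess kurtosis 1, the non-zero eigenvalues of the population matrix $G$ for $x_1$ are approximately $1.18$, $-0.32$ and $-0.04$. If $e_2$ and $e_3$ are made Gaussian, the last two vanish and the first is unchanged.

## 5 Theory

### 5.1 Tolerance implies a majority

**Theorem 1** *Consider a stable SEM.*

*(a) If $x_i$ tolerates delay, then $\lambda_{ii}>1/2$ and $\lambda_{ki}<1/2$ for all $k\neq i$.*

*(b) Suppose instead that, for the same sets $S$, system (3) is stable for every integer $\tau\ge0$. Then $\lambda_{ii}\ge1/2\ge\lambda_{ki}$ for all $k\ne i$. So (M) holds unless $\lambda_{ii}$ is exactly $1/2$.*

**Proof:** (a) Put $w=\zeta^{2r}$ and $T(w)=(I-wB)^{-1}$. Only column $i$ of $D_S$ is non-zero. The matrix determinant lemma therefore gives, for $|\zeta|\le1$,

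$$f(\zeta)=\det(I-wB)\Big(1+(1-\zeta)\,w\sum_{k\in S}T_{ik}(w)\,b_{ki}\Big). \tag{7}$$

At $\zeta=\pm1$ we have $w=1$ and $T=A$. Hence $f(1)=\det W$, and

$$f(-1)=\det(W+2D_S)=\det W\cdot\Big(1-2\sum_{k\in S}\lambda_{ki}\Big). \tag{8}$$

The polynomial $f$ is real and has no zero in $[-1,1]$, so $f(1)$ and $f(-1)$ have the same sign. Thus $\sum_{k\in S}\lambda_{ki}<1/2$. Singletons give $\lambda_{ki}<1/2$, and the full set gives $1-\lambda_{ii}<1/2$.

(b) For integer $\tau$, the characteristic polynomial is

$$f_\tau(\zeta)=\det\big(I-\zeta(B-D_S)-\zeta^{\tau+1}D_S\big)=P(\zeta)-\zeta^\tau Q(\zeta),$$

where the real polynomials $P,Q$ do not depend on $\tau$, and $P(0)=1$.

Suppose that $|Q(1)|>|P(1)|$. Choose a root of unity $\omega$ near 1 with $|Q(\omega)|>|P(\omega)|>0$. As $\tau\to\infty$ through multiples of its order,

$$f_\tau\big(\omega\exp(-y/\tau)\big)\to P(\omega)-\exp(-y)\,Q(\omega)$$

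locally uniformly in $y\in\mathbb C$. The limit is non-constant and has a zero with $\operatorname{Re}y>0$. By Hurwitz's theorem, some $f_\tau$ has a zero inside the unit disc, contrary to assumption.

Therefore $\det W\cdot\det(W+2D_S)=P(1)^2-Q(1)^2\ge0$, and (8) gives $\sum_{k\in S}\lambda_{ki}\le1/2$. □

Theorems 2–4 use only (M), so they apply under either form of the assumption, apart from the tie in (b).

### 5.2 A majority identifies the equation

Let $O$ cover $x_i$, and let $F$ consist of $i$ and the indices of its children. Put $s_k=e_k/\sigma_k$ and $q_k=E[zs_k]$ for every $k$, observed or not. Then

$$z=\sum_kq_ks_k,\qquad\sum_kq_kq_k^\top=I.$$

Part (a) of the next lemma is essentially in [7].

**Lemma 1** *(a) For $k\in F$, we have $s_k=q_k^\top z$ and $|q_k|=1$, and $q_k$ is orthogonal to every other $q_l$.*

*(b) We have $v=\sum_{k\in F}(W_{ki}/\sigma_k)\,q_k$. For every $k$, $\lambda_{ki}=(q_k^\top u)(q_k^\top v)$.*

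**Proof:** (a) Row $k$ of $W$ is supported in $O$, so $s_k=c^\top z$ for some vector $c$. Then $q_k=E[zz^\top]c=c$, and $q_k^\top q_l=E[s_ks_l]$.

(b) The random variable $y=\sum_k(W_{ki}/\sigma_k)s_k$ involves only $k\in F$, so it is a linear function of $\mathbf x_O$. Its covariance with $x_j$ is $\sum_kA_{jk}W_{ki}$, which is 1 for $j=i$ and 0 otherwise. Hence $y=(\Sigma^{-1}\mathbf x_O)_i=v^\top z$. This gives the formula for $v$, and also $q_k^\top v=E[s_ky]=W_{ki}/\sigma_k$. Finally, $u^\top z=x_i$, so $q_k^\top u=\sigma_kA_{ik}$. □

In particular,

$$W_{i,O}^\top=\sigma_i\,\Sigma^{-1/2}q_i,\qquad A_{O,i}=\sigma_i^{-1}\,\Sigma^{1/2}q_i. \tag{9}$$

We will use the Darmois–Skitovich theorem [6]: if two linear forms in independent random variables are independent, then every variable with a non-zero coefficient in both forms is Gaussian.

**Theorem 2** *Let two stable SEMs, possibly with different hidden variables, entail the same distribution on $O$. Suppose that in both, $O$ covers $x_i$ and $x_i$ tolerates delay (or just satisfies (M)). If $e_i$ is non-Gaussian in one of them, then they have the same equation for $x_i$ and the same total effects of $x_i$ on $O$.*

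**Proof:** Let $e_i$ be non-Gaussian in the first SEM, and mark the second with primes. The vectors $u,v$ and the law of $z$ are common to both. Write $q=q_i$ and $s=q^\top z$. By Lemma 1(a), $s$ is independent of $z-qs$.

Since $\lambda_{ii}\ne0$, we have $q^\top v\ne0$. By Lemma 1(b) for the second SEM, there is a $k\in F'$ with $c=q^\top q'_k\ne0$. The variable $s'=q_k'^\top z$ is independent of $z-q_k's'$.

Put $y=q_k'^\top(z-qs)$, which is independent of $s$. The two linear forms

$$s'=cs+y,\qquad q^\top(z-q_k's')=(1-c^2)s-cy$$

are independent. Since $s$ is not Gaussian, $c(1-c^2)=0$. Both vectors have length 1, so $q'_k=\pm q$.

Lemma 1(b) now gives $\lambda'_{ki}=\lambda_{ii}>1/2$. By (M) in the second SEM, $k=i$. The conclusion follows from (9). □

The proof does not use faithfulness. When all variables are observed, we can say exactly which equations are identified.

**Corollary 1** *Within the class of fully observed stable SEMs in which every variable tolerates delay, the distribution determines the equation of $x_i$ if and only if $e_i$ is non-Gaussian or is the only Gaussian error. In particular, with at most one Gaussian error, it determines all the equations.*

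**Proof:** Theorem 2 covers the non-Gaussian errors. If $e_i$ is the only Gaussian error, all $q_k$ with $k\ne i$ are determined up to sign. Then so is $q_i$, which completes them to an orthonormal basis.

Conversely, let $e_i$ and $e_j$ both be Gaussian. Rotate the pair of rows $W_{i\cdot}/\sigma_i$ and $W_{j\cdot}/\sigma_j$ through a small angle, and restore their scales. The new errors are independent, the distribution of $\mathbf x$ is unchanged, and the equation of $x_i$ is different. Stability and tolerance persist, because they require only that finitely many polynomials have no zero in the closed disc. □

### 5.3 The equation is an eigenvector

Let $\kappa_k=Es_k^4-3$ be the excess kurtosis of $e_k$.

**Theorem 3** *Consider a stable SEM whose errors have finite fourth moments, and let $O$ cover $x_i$. Then*

$$G=\sum_{k\in F}\kappa_k^4\,\lambda_{ki}^2\,(2\lambda_{ki}-1)\,q_kq_k^\top.$$

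*If (M) holds at $x_i$ and $\kappa_i\ne0$, then $G$ has exactly one positive eigenvalue, and its eigenvector is $q_i$.*

**Proof:** Expanding $z=\sum_kq_ks_k$ and using independence gives

$$\mathcal K(X)=\sum_k\kappa_k\,(q_k^\top Xq_k)\,q_kq_k^\top. \tag{10}$$

By Lemma 1(b), and since $\lambda_{ki}=0$ outside $F$,

$$M=\sum_{k\in F}\kappa_k\lambda_{ki}\,q_kq_k^\top.$$

By Lemma 1(a), $q_k^\top Mq_k$ is $\kappa_k\lambda_{ki}$ for $k\in F$ and zero otherwise. Hence $H=\sum_{k\in F}\kappa_k^2\lambda_{ki}\,q_kq_k^\top$. The vectors $q_k$ with $k\in F$ are orthonormal, so the formula for $G$ follows. Under (M), only its $i$-th coefficient is positive. □

Thus the majority condition supplies an eigenvalue gap, even when all the errors have the same distribution.

### 5.4 The estimator has the optimal rate

Call a random variable $s$ *$L$-sub-Gaussian* if $E\exp(ts)\le\exp(L^2t^2/2)$ for all real $t$. Put

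$$\nu=|u||v|=\sqrt{\Sigma_{ii}(\Sigma^{-1})_{ii}}\ \ge1,\qquad g=\kappa_i^4\,(2\lambda_{ii}-1).$$

Here $\nu^2$ is the variance inflation factor of $x_i$ within $O$. We measure the error in the equation relative to the size of its error term:

$$\ell(\hat\beta)=\frac{\operatorname{sd}\big(\sum_{j\in O\setminus\{i\}}(\hat\beta_{ij}-\beta_{ij})x_j\big)}{\operatorname{sd}(e_i/W_{ii})}.$$

The standard deviations refer to a new observation, with $\hat\beta$ held fixed.

**Theorem 4** *Consider a stable SEM in which every $s_k$ is $L$-sub-Gaussian. Suppose that $O$ covers $x_i$, that (M) holds at $x_i$, and that $\kappa_i\ne0$. There are constants $C_0$ and $C$, depending only on $L$, with the following property. If $\Delta=C\nu^5\varepsilon/g\le1$, then with probability at least $1-\delta$ the algorithm of Section 4.3, run on i.i.d. samples, satisfies*

$$\ell(\hat\beta)\le\Delta,\qquad|\hat\theta_{ji}-\theta_{ji}|\le\Delta\,\frac{\operatorname{sd}(x_j)}{\operatorname{sd}(x_i)}\quad\text{for all }j\in O.$$

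No sparsity or minimum edge strength is assumed. When all $n$ variables are observed and satisfy the hypotheses, replacing $\delta$ by $\delta/n$ gives every equation from $O(n)$ samples, for fixed $L,\nu,g,\delta$ and accuracy.

In the proof, $C$ denotes constants that depend only on $L$. We first need a concentration bound.

**Lemma 2** *Let $y\in\mathbb R^m$ be a random vector whose projections on unit vectors are $2L$-sub-Gaussian. Let $\xi$ be a function of $y$ with $E\xi^4\le C$, and let $\varepsilon\le1$. With probability at least $1-\delta/3$, the average of $N$ independent copies of $[\xi]_{1/\varepsilon}\,yy^\top$ is within $C\varepsilon$ of $E[\xi yy^\top]$ in operator norm.*

**Proof:** Fix a unit vector $a$, and let $Y=[\xi]_{1/\varepsilon}(a^\top y)^2$. Clipping changes $\xi$ by at most $\varepsilon\xi^2$, so $EY$ is within $C\varepsilon$ of $E[\xi(a^\top y)^2]$. For integers $p\ge2$, Cauchy–Schwarz gives

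$$E|Y|^p\le\varepsilon^{2-p}E\big[\xi^2(a^\top y)^{2p}\big]\le\varepsilon^{2-p}C^p\,p!.$$

By Bernstein's inequality in its moment form [3, Theorem 2.10], the sample mean of $Y$ is within $C\big(\sqrt{t/N}+t/(\varepsilon N)\big)$ of $EY$, except with probability $2\exp(-t)$.

Take $t=m\log9+\log(6/\delta)\le4N\varepsilon^2$, and apply a union bound over a $1/4$-net of the sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. □

**Proof of Theorem 4:** Since $\sum_kq_kq_k^\top=I$, every unit projection of $z$ is $L$-sub-Gaussian. Also $|\kappa_k|\le C$ and $|q_k|\le1$, so (10) gives

$$\|\mathcal K(X)\|\le C\|X\|. \tag{11}$$

Lemma 1(b) and Cauchy–Schwarz give $\sum_k|\lambda_{ki}|\le\nu$. Hence $\|M\|_*$, $\|H\|$ and $g$ are all at most $C\nu$. By enlarging the constant in $\Delta$, we may therefore assume that $\varepsilon$ is below any fixed constant.

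*Step 1: whitening.* Lemma 2 with $\xi=1$ gives $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\varepsilon$, except with probability $\delta/3$. Take the polar decomposition $\hat\Sigma^{-1/2}\Sigma^{1/2}=UR$, with $U$ orthogonal and $R$ positive definite. Then $\|R-I\|\le C\varepsilon$.

Multiplying $\hat z,\hat u,\hat v$ by $U^\top$ conjugates every matrix in steps 2–5 of the algorithm, and replaces $\hat q$ by $U^\top\hat q$. In these rotated coordinates,

$$\hat z=Rz,\quad\hat u=R^{-1}u,\quad\hat v=Rv,\quad\hat w=\Sigma^{-1/2}R\hat q,\quad\hat a=\Sigma^{1/2}R^{-1}\hat q.$$

*Step 2: one cumulant matrix.* Condition on the earlier blocks, and let $X\ne0$ be a symmetric matrix determined by them. Write $X$ as a sum of rank-one terms using its spectral decomposition. Minkowski's inequality shows that $\xi=\hat z^\top X\hat z/\|X\|_*$ has $E\xi^4\le C$.

By Hölder's inequality, applied to each term, replacing $z$ by $Rz$ changes $E[(z^\top Xz)zz^\top]$ by at most $C\varepsilon\|X\|_*$ in norm. Lemma 2 now gives

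$$\|\hat{\mathcal K}(X)-\mathcal K(X)\|\le C\varepsilon\|X\|_*, \tag{12}$$

except with probability $\delta/3$. For $X=0$ this is trivial. We use (12) once on the second block and once on the third.

*Step 3: the matrix $\hat G$.* We have $\nu/2\le|\hat u||\hat v|\le2\nu$ and $\|\hat u\hat v^\top-uv^\top\|\le C\nu\varepsilon$. By (11) and (12), the matrix computed on the second block is within $C_1\nu\varepsilon$ of $M$ before shrinking, where $C_1$ depends only on $L$.

Set $C_0=2C_1$. The shrinkage is then at least as large as this error. By Weyl's inequality, each shrunken eigenvalue is no larger in modulus than the corresponding eigenvalue of $M$. Hence

$$\|\hat M\|_*\le\|M\|_*\le C\nu,\qquad\|\hat M-M\|\le C\nu\varepsilon.$$

Applying (11) and (12) again gives $\|\hat H-H\|\le C\nu\varepsilon$. Therefore $\|\hat G-G\|\le C\nu^3\varepsilon$.

*Step 4: the eigenvector.* Write $q=q_i$. Choose the sign of $\hat q$ so that its angle $\phi$ with $q$ is at most $\pi/2$. By Theorem 3, the eigenvalue of $G$ at $q$ is at least $g/4$, and the other eigenvalues are at most zero. Since $\hat q^\top\hat G\hat q\ge q^\top\hat Gq$,

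$$\tfrac g4\sin^2\phi\le q^\top Gq-\hat q^\top G\hat q\le\|\hat G-G\|\,\|\hat q\hat q^\top-qq^\top\|_*=2\|\hat G-G\|\sin\phi.$$

It follows that $p=R\hat q$ and $p'=R^{-1}\hat q$ are both within $\eta=C\nu^3\varepsilon/g$ of $q$. We may assume that $\nu\eta\le1/4$.

*Step 5: normalization.* From $(q^\top u)(q^\top v)>1/2$ we get

$$|q^\top v|\ge\frac{|v|}{2\nu},\qquad|q^\top u|\ge\frac{|u|}{2\nu}.$$

So the ratios $p^\top v/q^\top v$ and $p'^\top u/q^\top u$ are within $2\nu\eta\le1/2$ of 1.

The true residual $e_i/W_{ii}$ equals $q^\top z/q^\top v$, and the estimated residual equals $p^\top z/p^\top v$. Thus

$$\ell(\hat\beta)=\Big|\frac{q^\top v}{p^\top v}\,p-q\Big|\le C\nu\eta.$$

Put $u_j=\Sigma^{1/2}1_j$, so that $|u_j|=\operatorname{sd}(x_j)$. Then

$$|\hat\theta_{ji}-\theta_{ji}|=\Big|\frac{u_j^\top p'}{u^\top p'}-\frac{u_j^\top q}{u^\top q}\Big|\le\frac{|u_j|}{|u^\top q|}\,C\nu\eta\le C\nu^2\eta\,\frac{|u_j|}{|u|}.$$

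Both bounds have the required form. □

The dependence on $m$ and $N$ cannot be improved, even if the graph is known and acyclic. The proof is the standard Assouad argument for regression [19].

**Theorem 5** *Let $N\ge m\ge2$. For any estimator based on $N$ samples, there is a SEM satisfying the hypotheses of Theorem 4, with $L=1$, $\nu^2\le2$ and $g=1/16$, for which $\ell(\hat\beta)^2\ge(m-1)/(128N)$ with probability at least $1/7$.*

**Proof:** Let the other $m-1$ variables be independent standard Gaussians, and let $x_i=\sum_j\beta_{ij}x_j+e_i$. Take $e_i$ to be the sum of a standard Gaussian and an independent random sign, divided by $\sqrt2$. Draw the $\beta_{ij}$ independently and uniformly from $\pm1/(4\sqrt N)$. Then $\kappa_i=-1/2$, $\lambda_{ii}=1$, $\nu^2=1+|\beta|^2$ and $\ell(\hat\beta)=|\hat\beta-\beta|$.

Reveal the random signs in $e_i$ to the estimator. What remains is a Gaussian regression with noise variance $1/2$. Changing one coefficient gives a Kullback–Leibler divergence of $1/4$ between the laws of the sample. By Pinsker's inequality, their total variation distance is below $1/2$.

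So the sign of each coefficient is estimated wrongly with probability at least $1/4$. Hence, with probability at least $1/7$, at least an eighth of the signs are wrong. Each wrong sign contributes at least $1/(16N)$ to $\ell^2$. The bound holds on average over $\beta$, and so for some $\beta$. □

### 5.5 The strength of the assumption

Let $|B|$ be the matrix of absolute values of the entries of $B$.

**Theorem 6** *(a) If $\rho(|B|)<1$, then the SEM is stable and every variable tolerates delay.*

*(b) In a stable SEM, every variable that lies on no cycle of length at least 2 tolerates delay.*

*(c) Let $B$ have independent $N(0,c^2/n)$ entries, with $0<c<1$ fixed. With probability tending to 1 as $n\to\infty$, the SEM is stable and every variable tolerates delay.*

**Proof:** (a) For $|\zeta|\le1$, the matrix subtracted from $I$ in (4) is bounded entrywise in modulus by $|B|$. Its spectral radius is therefore below 1. The same holds for $B$ itself.

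(b) A non-zero term $T_{ik}b_{ki}$ with $k\neq i$ requires an edge from $x_i$ to $x_k$ and a path back. So the second factor of (7) equals 1.

(c) Bai and Yin [2] proved that $\limsup_n\|B^l\|\le(l+1)c^l$ almost surely, for each fixed $l$. Choose $l$ for which this bound is below 1. By submultiplicativity there are constants $K$ and $\gamma<1$ such that, with probability tending to 1, $\|B^l\|\le K\gamma^l$ for all $l$. On this event the SEM is stable, and $T(w)$ is uniformly bounded on the disc.

By (7), it suffices to show that $w\sum_{k\in S}T_{ik}b_{ki}\to0$ in probability, uniformly in $i$, $S$ and $w$. For singletons this holds because $\max_{k,i}|b_{ki}|\to0$. For the full set, the sum equals

$$\sum_{l\ge1}w^l(B^l)_{ii}-wT_{ii}b_{ii}.$$

The series has a uniformly geometric tail, so it remains to show that $\max_i|(B^l)_{ii}|\to0$ for fixed $l$.

Split closed walks at their returns to $i$. This expresses $(B^l)_{ii}$ as a fixed polynomial, without constant term, in $b_{ii}$ and the numbers $B_{i,-i}(B_{-i,-i})^jB_{-i,i}$ with $j\le l-2$. Given the columns other than $i$, each of these is a centered Gaussian. Its variance is $O(1/n)$ whenever those columns form a matrix of norm at most $K$. A union bound over $i$ completes the proof. □

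We have $\rho(|B|)=\rho(B)$ when $B$ is non-negative, and also when the cycles are disjoint and there are no self-loops. Reversing cycles preserves the latter property. So part (a) and Corollary 1 contain Theorem 6 of [13]. Example 1 and part (c) lie far outside the range of part (a).

Finally, both kinds of delay are needed.

**Theorem 7** *Corollary 1 fails, already for three variables with non-Gaussian errors, if tolerance is defined using only slow edges or only slow variables.*

**Proof:** For $c=\pm1/2$, let

$$J=\begin{pmatrix}1&1&c\\c&1&1\\1&c&1\end{pmatrix}.$$

The matrix $J^\top$ is a row permutation of $J$. So the SEMs with $B=I-\alpha J$ and $B'=I-\alpha J^\top$, with errors permuted accordingly, entail the same distribution. Their equations differ.

Take $r=1$. Let $J(\zeta)$ be $J$ with the delayed entries multiplied by $\zeta$. Then (4) becomes $\det\big((1-\zeta^2)I+\alpha\zeta^2J(\zeta)\big)$. A zero in the closed disc must satisfy $\zeta^{-2}=1-\alpha\mu$ for some eigenvalue $\mu$ of $J(\zeta)$. As $\alpha\downarrow0$, this forces $\zeta\to\pm1$. If all eigenvalues of $J(1)$ and $J(-1)$ have positive real part, then $|1-\alpha\mu|<1$ for small $\alpha$, which is a contradiction. So it suffices to check these eigenvalues.

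For a $3\times3$ matrix with unit diagonal, let $a$ be the sum of its 2-cycle products and $b$ the sum of its 3-cycle products. By the Routh–Hurwitz criterion, its eigenvalues have positive real part exactly when

$$0<1-a+b<3(3-a).$$

The values below are the same for $J$ and $J^\top$.

| $c$ | entries negated | $a$ | $b$ | $1-a+b$ |
|---|---|---|---|---|
| $1/2$ | none | $3/2$ | $9/8$ | $5/8$ |
| $1/2$ | both off-diagonal entries of a column | $-1/2$ | $-9/8$ | $3/8$ |
| $-1/2$ | none | $-3/2$ | $7/8$ | $27/8$ |
| $-1/2$ | one off-diagonal entry 1 | $-1/2$ | $-9/8$ | $3/8$ |
| $-1/2$ | one entry $c$ | $-1/2$ | $9/8$ | $21/8$ |

Every row satisfies the criterion, so for small $\alpha$ both SEMs are stable. With $c=1/2$ both tolerate any slow variable. With $c=-1/2$ both tolerate any slow edge. □

## 6 Discussion

Plain stability does not settle which equation belongs to which variable when cycles intersect. Stability that survives one slow edge or one slow variable does settle it. The test for each variable involves only its Markov blanket, and it needs only that variable's error to be non-Gaussian. For sub-Gaussian errors, with kurtosis, margin and collinearity fixed, the equation can be learned at the rate of a regression whose direction is known in advance.

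Tolerance remains an assumption about the dynamics, and equilibrium data cannot confirm it. It excludes strong negative feedback: the condition $\lambda_{ii}>1/2$ says that the net gain $1-1/\lambda_{ii}$ of the loops through $x_i$ lies between $-1$ and $1$. The data can sometimes refute it, since it predicts that $G$ has at most one positive eigenvalue.

Several questions remain:

- Theorem 4 assumes sub-Gaussian errors and non-zero kurtosis, while Theorem 2 needs neither. What rates are possible for heavier tails or other kinds of non-Gaussianity, and what is the best dependence on $\nu$ and $g$?
- We assumed that a covering set is given. Can a small one be found efficiently without faithfulness?
- What does tolerance identify when part of the Markov blanket is hidden?
- Shares can be computed from the Jacobian of a non-linear model. Is there a corresponding estimator that avoids non-linear ICA?
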